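# The Independence Threshold for Learning OR/AND Boolean Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zheng and Kwoh proved that their Discrete Function Learning (DFL) algorithm learns OR/AND Boolean networks with $n$ genes and indegree $k$ in $O(k(N+\log n)n^2)$ time, given a sufficiently large number $N$ of noiseless uniform samples. They hypothesized that other distributions work as well, and they left unbounded indegrees open. We show that, for noiseless samples, both questions have a threshold at $k$-wise independence.

With enough $k$-wise independent samples of non-constant genes, DFL never backtracks. With $(k-1)$-wise independent samples, it can be forced to check every $k$-subset of the genes.

For unbiased genes, the threshold applies to all algorithms. Under $k$-wise independence, we find a consistent rule with at most $k$ inputs, with high probability and at every sample size, in time polynomial in $n$ and $N$. The exponent does not depend on $k$. Under $(k-1)$-wise independence, this is impossible unless W[1] has randomized fixed-parameter algorithms. Under pairwise independence, the Strong Exponential Time Hypothesis excludes time $O(n^{k-3-\varepsilon})$ for every fixed $k\ge6$, even with $N=n^{1+o(1)}$.

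**Keywords:** Boolean networks; limited independence; mutual information; time complexity; lower bounds

## 1. Introduction

Boolean networks (BNs) [1] model gene regulation by making the next state of each gene a logical function of a few current states. OR and AND rules describe, respectively, regulators that suffice individually and regulators that are needed together.

The first inference algorithms examined all input sets of size at most $k$ [2,3]. Greedy set cover is much faster, but guarantees only $O(k\log N)$ inputs [4,5]. For uniform samples and bounded $k$, Akutsu *et al.* [5] proved that a greedy algorithm finds OR/AND rules exactly. Arpe and Reischuk [6] characterized the functions on which that algorithm succeeds. Zheng and Kwoh [7] proved that DFL, which is guided by mutual information (MI), learns an entire OR/AND BN in $O(k(N+\log n)n^2)$ time from enough uniform samples.

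Two questions remain in [7].

- **Other distributions.** The model of [7] assumes only that genes are pairwise independent. Its Section 6.2 hypothesizes that the time bound survives non-uniform sampling.
- **Unbounded indegrees.** Its Section 4.3 asks, following [5], whether OR/AND rules of unbounded indegree can be inferred efficiently. The difficulty lies at small sample sizes, where the measured run time of DFL also peaks ([7], Figure 9).

In this paper, we determine how much independence these tasks require. We treat the second question in its consistency form, which asks for a rule with at most $k$ inputs that fits the data. We know of no earlier algorithm that solves this problem in polynomial time for all $k$ and $N$, even with uniform samples. Table 1 gives a summary.

**Table 1.** Complexities for one OR/AND rule and noiseless samples. "$t$-wise uniform" means $t$-wise independent and unbiased. The hardness assumptions are stated in Section 2.2.

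| Distribution | Sample size | Result | Reference |
|---|---|---|---|
| arbitrary | any | $O((N+\log n)n^k)$ | [7] |
| uniform | large | DFL checks at most $kn$ subsets | [7] |
| $k$-wise independent | large | DFL checks at most $kn$ subsets | Theorem 4 |
| $k$-wise uniform | any | $\mathrm{poly}(n,N)$, for all $k$ | Theorem 7 |
| $(k-1)$-wise independent | large | DFL can check all $k$-subsets | Theorem 8 |
| $(k-1)$-wise uniform | $O(k2^k\log n)$ | W[1]-hard (randomized reductions) | Corollary 2 |
| $t$-wise uniform, $k$ large relative to $t$ | $n^{\lfloor t/2\rfloor+o(1)}$ | no $O(n^{k-t-1-\varepsilon})$ under SETH | Theorem 10 |

Several ingredients come from earlier work. Eliminating literals is Valiant's method [8], known as COMP in group testing [9]. Counting covers by second moments is standard for fully independent entries [10], and weighting solutions to cancel correlations is due to Achlioptas and Peres [11]. Our addition is a weight of degree at most $k/2$, whose second moment is determined by $k$-wise independence alone.

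Theorem 5 is a moment bound of the kind studied in [12], and the last part of Theorem 7 uses the planting argument of [13]. Our lower bounds use the classical fact that bits of prescribed parity become independent when one is removed. Kühnemann *et al.* [14] use a biased version of this distribution to plant orthogonal vectors, and conjecture that the resulting problem is hard.

## 2. Background and Theoretical Foundation

We write $H$ for entropy, $I$ for MI and $h$ for the binary entropy function. Hats denote estimates from the samples, and $\log$ has base two. A *literal* is a variable or its negation.

### 2.1. OR/AND BNs and Sample Distributions

A BN on $X_1,\dots,X_n$ assigns to each gene a rule for its next state $Y$. An *OR rule* of indegree $k$ is the OR of $k$ literals on distinct variables, called the *parents*. AND rules are defined similarly. Negating $Y$ turns an AND rule into an OR rule, so our proofs treat only OR rules. Our lower bounds need no negated inputs.

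**Definition 1** *A distribution $D$ on $\{0,1\}^n$ is $t$-wise independent if every set of at most $t$ variables is mutually independent. It is $t$-wise uniform if, in addition, each variable equals 1 with probability $1/2$.*

A training table has $N$ rows $(\mathbf x,y)$. The states $\mathbf x$ are drawn independently from an unknown $D$, and $y$ is the value of the rule. A row is *negative* if $y=0$ and *positive* otherwise. We put $p=P(Y=0)$.

A set of columns *covers* a binary matrix if every row has a 1 in one of these columns.

### 2.2. Preliminary Results

**Theorem 1 (Alon *et al.* [15])** *For fixed $t\ge2$, there is a linear code in $\mathbb F_2^m$ with $O(m^{\lfloor t/2\rfloor})$ words whose uniformly random word is $t$-wise uniform.*

These are duals of extended BCH codes. A generator matrix can be computed in $m(\log m)^{O(1)}$ time.

**Theorem 2 (Bhattacharyya *et al.* [16])** *The following problem, Even Set, is W[1]-hard under randomized reductions. Given $v_1,\dots,v_n\in\mathbb F_2^d$ and a parameter $\kappa$, decide whether some nonempty set of at most $\kappa$ of them sums to zero.*

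We use the Strong Exponential Time Hypothesis (SETH) for randomized algorithms. It states that, for each $\varepsilon>0$, there is a $q$ such that $q$-SAT on $v$ variables cannot be solved in $O(2^{(1-\varepsilon)v})$ time.

**Theorem 3 (Pătraşcu and Williams [17])** *Assume SETH, and fix $r\ge2$ and $\varepsilon>0$. For some $c$, no algorithm decides in $O(m^{r-\varepsilon})$ time whether a matrix with $m$ columns and at most $(\log m)^c$ rows has a cover of size $r$.*

The *planted $k$-XOR conjecture* (see [18]) concerns $n$ uniform vectors of dimension $\lceil k\log n\rceil$, conditioned on a random $k$-set summing to zero. It states that, for fixed $k\ge3$ and $\varepsilon>0$, no algorithm finds such a set with constant probability in $O(n^{\lceil k/2\rceil-\varepsilon})$ time.

### 2.3. Problem Definition

A set $\mathbf U$ of variables is *consistent* if no positive row agrees with a negative row on $\mathbf U$. Equivalently, $\hat I(\mathbf U;Y)=\hat H(Y)$.

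**Definition 2** *An algorithm solves* CONSISTENCY$(k,t)$ *if, for every $t$-wise uniform $D$ and every OR rule of indegree $k$, it returns a consistent set of at most $k$ variables with probability at least $1/2$. The probability is over the samples and the algorithm's coins.*

This is the goal of Theorem 10 of [7], posed for random tables. Whenever the parents form the only consistent set of size at most $k$, reaching this goal identifies them.

### 2.4. Data Quantity

With uniform samples, the outputs carry at most $Nh(2^{-k})\le N(k+2)2^{-k}$ bits about the parents. By Fano's inequality, identification needs $N=\Omega(2^k\log(n/k))$ as $n/k\to\infty$. A guarantee that covers every sample size therefore cannot ask for identification, which is why we ask for consistency.

## 3. Methods

### 3.1. The DFL Algorithm

For noiseless data, DFL is a depth-first search from the empty set. At a set $\mathbf U$, it computes $\hat I(\mathbf U,Z;Y)$ for every variable $Z\notin\mathbf U$, and stops if one of these extensions is consistent. Otherwise, it explores the extensions in decreasing order of MI, down to sets of size $k$, and backtracks on failure. One descent checks at most $kn$ subsets.

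### 3.2. An Algorithm for All Sample Sizes

The algorithm in Table 2 removes the literals that contradict a negative row, and then tries random subsets of the remaining ones. It does not need to know $k$.

**Table 2.** The elimination and sampling algorithm, with budget $B$.

| Step | Operation |
|---|---|
| 1 | If all outputs are equal, return that constant. |
| 2 | Let $\mathbf C$ be the set of literals that are 0 in every negative row. |
| 3 | For $j=1,\dots,\lvert\mathbf C\rvert$, draw $B$ uniform $j$-subsets of $\mathbf C$. Return the OR of the first subset that covers the positive rows. |
| 4 | If no subset was returned, report failure. |

### 3.3. Correctness Analysis

We call the members of $\mathbf C$ *candidates*. An OR of candidates vanishes on all negative rows, so every returned rule fits the table. The true literals are always candidates. If there is a negative row, no variable supplies two candidates. It remains to bound $B$.

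## 4. The Time Complexity under $k$-wise Independence

The proofs for this section and the next are in the Appendix.

### 4.1. The MI in OR BNs

Under uniform sampling, a non-parent has zero MI with $Y$. Under $k$-wise independence, it can have as much as a parent. We show that it never has more, and that it ties only when it can replace that parent in the rule.

**Theorem 4** *Let $D$ be $k$-wise independent with no constant variable, and let $Y$ follow an OR/AND rule of indegree $k$. Almost surely, for all sufficiently large $N$, DFL stops in its first descent. It returns $k$ variables on which an OR/AND rule equals $Y$ with $D$-probability one. If $D$ has full support, these variables are the parents.*

Hence the bound $O(k(N+\log n)n^2)$ of [7] extends to all such distributions, whatever the biases of the genes.

### 4.2. The Complexity Analysis for Unbounded OR BNs

When there are many negative rows, few candidates survive.

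**Theorem 5** *Let $D$ be $2s$-wise uniform, where $s\ge1$, and let $p>0$ and $0<\delta<1$. If $Np\ge4\ln(2n/\delta)$, then $|\mathbf C|\le4s\,p^{-1/s}$ with probability at least $1-\delta$.*

When there are few negative rows, many candidates may survive. The next theorem shows that many subsets of them are then covers.

**Theorem 6** *Let $w\ge k\ge12$. Draw $M$ independent rows from a $k$-wise uniform distribution on $\{0,1\}^w$. Let $F$ be the fraction of the $k$-sets of columns that are covers. For every $\varphi>0$,*
$$P(F<\varphi)\le4\exp(4M2^{-k})\left(\varphi+4^k\binom wk^{-1/4}\right).$$

Together, these theorems handle all sample sizes.

**Theorem 7** *Let $0<\delta<1/2$ and $\Gamma=2nN/\delta$. For every $k$, every $N$, every $k$-wise uniform $D$ and every OR rule of indegree $k$, the algorithm in Table 2 with $B=\lceil\Gamma^{104}\ln(1/\delta)\rceil$ returns a consistent rule with at most $k$ inputs, with probability at least $1-2\delta$. Its time is $O(n^2NB)$.*

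*If $D$ is uniform, $B=\lceil8n^3\delta^{-4}\ln(1/\delta)\rceil$ suffices.*

For a network, we run the algorithm on each output and on its negation, keep the smaller rule, and take a union bound over the genes.

**Corollary 1** *Suppose that every gene has an OR or AND rule of indegree at most $k$, and that $D$ is $k$-wise uniform. With probability at least $1-\delta$, a consistent BN in which no gene exceeds its true indegree can be found in $\mathrm{poly}(n,N,1/\delta)$ time. The polynomial does not depend on $k$.*

## 5. Results below $k$-wise Independence

### 5.1. A Counterexample for the DFL Algorithm

Removing one degree of independence can turn DFL into exhaustive search.

**Theorem 8** *Let $k\ge3$ and $1\le r\le n-k$. There are an OR rule of indegree $k$ and a $(k-1)$-wise independent distribution with full support such that, almost surely for all sufficiently large $N$, DFL checks at least*
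$$\binom nk-\binom{n-r}k$$
*wrong $k$-subsets. Each variable equals 1 with probability $1/2$ or $3/4$. If $r=1$, then $p\ge2^{-k-1}$.*

With $r=n-k$, the parent set is the last $k$-subset that DFL reaches. Giving every gene this rule forces $\Omega(n^{k+1})$ evaluations of MI for fixed $k$.

With $r=1$, the network still needs $\Omega(n^k)$ evaluations, although negative rows are at least half as frequent as under uniform sampling. Both examples are pairwise independent, so they refute the hypothesis of [7] within its own model.

### 5.2. A Lower Bound for All Algorithms

**Theorem 9** *Let $k\ge2$ and $N=\lceil2^{k+1}(k\ln(2n+1)+3)\rceil$. Suppose that* CONSISTENCY$(k,k-1)$ *can be solved in time $T$ at this sample size. Let $v_1,\dots,v_n\in\mathbb F_2^d$ be vectors whose smallest nonempty zero-sum set has size $k$. Then such a set can be found with probability at least $1/8$ in $O(N^7(T+nd))$ time.*

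**Corollary 2**

*(a) Unless W[1] has randomized fixed-parameter algorithms, no algorithm solves* CONSISTENCY$(k,k-1)$ *for all $k$ in $f(k)\,\mathrm{poly}(n,N)$ time, for any computable $f$.*

*(b) Under the planted $k$-XOR conjecture, for fixed $k\ge3$ and $\varepsilon>0$, it cannot be solved in $O(n^{\lceil k/2\rceil-\varepsilon})$ time at the sample size $N=O(\log n)$ of Theorem 9.*

Under the assumption in (a), the order of independence in Theorem 7 is therefore the smallest possible.

### 5.3. Complexities When Negative Rows Are Plentiful

When the table has enough negative rows for elimination to work, we can locate the exponent of $N$ up to an additive constant.

**Theorem 10** *Let $2\le t\le k$ and $s=\lfloor t/2\rfloor$. Consider* CONSISTENCY$(k,t)$ *on instances with $Np\ge4\ln(4n)$.*

*(a) It can be solved in $O(nN+k(2e)^kN^{1+k/s})$ time.*

*(b) Assume SETH, and fix $t$, $k\ge t+s+3$ and $\varepsilon>0$. For some constant $c$, it cannot be solved in $O(n^{k-t-1-\varepsilon})$ time, even when $N\le n^s(\log n)^c$.*

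Since $t+1\le4s$, part (b) excludes time $O(nN+N^{k/s-4-\varepsilon})$. In this range, the best exponent of $N$ thus lies between $k/s-4$ and $k/s+1$.

For pairwise independence and $k\ge6$, the lower bound is $n^{k-3-\varepsilon}$ with $n^{1+o(1)}$ samples. For $k\ge7$, SETH therefore excludes the bound $O(k(N+\log n)n^2)$ for every algorithm at these sample sizes.

## 6. Discussion

### 6.1. Why the Threshold Is $k$

Under $k$-wise uniformity, $p=2^{-k}$. A shortage of negative rows then indicates a short table, and a short table is easy to cover.

Under $(k-1)$-wise uniformity, the parents can have odd parity in almost every sample. A table can then have too few negative rows to eliminate candidates and too many positive rows to admit accidental covers. The instances in Theorem 9 have two negative rows in expectation. By Theorem 10(a), some such shortage is necessary for Corollary 2(a).

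### 6.2. Limitations

All results concern noiseless, independently drawn rows. The sample sizes in Theorems 4 and 8 depend on the distribution. Theorem 7 requires unbiased genes, and its exponent, which we have not optimized, is too large for practical use. It guarantees at most $k$ inputs, and does not guarantee the minimum number that fits the table.

## 7. Conclusions

For noiseless OR/AND BNs of indegree $k$, the large-sample guarantee of DFL extends to $k$-wise independent distributions and fails for $(k-1)$-wise independent ones. For unbiased genes, $k$-wise independence also allows a consistent network of indegree at most $k$ to be found in polynomial time, at every sample size and indegree. With one degree of independence fewer, this task is W[1]-hard under randomized reductions.

## Appendix

### Proofs of the Theorems

**Proof of Theorem 4.** Call a $k$-set a *representation* if $Y$ almost surely equals an OR of $k$ literals on it. Call a set *good* if it is contained in a representation. We claim that, if $\mathbf U$ is good, $|\mathbf U|<k$, and $Z\notin\mathbf U$ maximizes $I(\mathbf U,Z;Y)$, then $\mathbf U\cup\{Z\}$ is good.

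Let $\mathbf R\supset\mathbf U$ be a representation. After negating variables, we may assume that its literals are positive. The claim is clear if $Z\in\mathbf R$. Otherwise, choose $X\in\mathbf R\setminus\mathbf U$ and put $\mathbf R'=\mathbf R\setminus\{X\}$.

Since $Y=1$ whenever $\mathbf U\ne\mathbf 0$, maximizing $I(\mathbf U,Z;Y)$ is the same as maximizing $I(Z;Y\mid\mathbf U=\mathbf 0)$. Define the channel
$$Q(z\mid x)=P(Z=z\mid X=x,\ \mathbf R'=\mathbf 0),$$
and obtain $Z^*$ by passing $X$ through $Q$ with fresh randomness. Each of the sets $\mathbf R$ and $\mathbf R'\cup\{Z\}$ consists of $k$ independent variables, so
$$P(Z^*=z\mid\mathbf U=\mathbf 0)=\sum_xP(X=x)Q(z\mid x)=P(Z=z\mid\mathbf R'=\mathbf 0)=P(Z=z\mid\mathbf U=\mathbf 0).$$
Also,
$$P(Z^*=z\mid Y=0)=Q(z\mid0)=P(Z=z\mid Y=0).$$
Thus $(Z^*,Y)$ and $(Z,Y)$ have the same law given $\mathbf U=\mathbf 0$. By the chain rule,
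$$I(X;Y\mid\mathbf U=\mathbf 0)-I(Z;Y\mid\mathbf U=\mathbf 0)=I(X;Y\mid Z^*,\mathbf U=\mathbf 0)\ge0.$$

As $Z$ is a maximizer, the last MI is zero. Given $\mathbf U=\mathbf 0$, the event $Y=0$ has positive probability when $X=0$ and is impossible when $X=1$. Hence no $z$ has both $Q(z\mid0)>0$ and $Q(z\mid1)>0$. So, on the event $\mathbf R'=\mathbf 0$, either $Z=X$ almost surely or $Z=\neg X$ almost surely. This makes $\mathbf R'\cup\{Z\}$ a representation and proves the claim.

The finitely many estimates converge almost surely. For large $N$, every empirical maximizer is therefore a true maximizer, and every consistent set has $H(Y\mid\mathbf U)=0$.

A good set of size less than $k$ has $H(Y\mid\mathbf U)>0$. By the claim, DFL descends through good sets without stopping early. At size $k$, some extension is a representation and is consistent. Every consistent extension is a maximizer, and hence a representation. With full support, any set that determines $Y$ contains the parents. □

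**Proof of Theorem 5.** Call a literal $L$ *quiet* if $P(L=1\mid Y=0)<1/4$. Any other literal is a candidate with probability at most $(1-p/4)^N\le\delta/(2n)$. So all candidates are quiet with probability at least $1-\delta$.

Let $L_1,\dots,L_m$ be the quiet literals. They lie on distinct variables. Put $A=\frac1m\sum_j(-1)^{L_j}$, so that $E[A\mid Y=0]>1/2$. The $2s$-th moment of $A$ is the same as for independent signs. With Jensen's inequality, this gives
$$p\,4^{-s}\le E[A^{2s}]\le\frac{1\cdot3\cdots(2s-1)}{m^s}\le\left(\frac sm\right)^s.$$
Hence $m\le4s\,p^{-1/s}$. □

**Proof of Theorem 6.** For a set $J$ of columns, let $\chi_J(\mathbf x)=(-1)^{\sum_{j\in J}x_j}$. If $|J|,|J'|\le k/2$, their symmetric difference has size at most $k$. So the functions $\chi_J$ with $|J|\le k/2$ are orthonormal under the row distribution.

For a $k$-set $S$, let
$$\mathcal J(S)=\{J\subseteq S:\ k/4\le|J|\le k/2\},\qquad K=|\mathcal J(S)|.$$
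By Hoeffding's inequality and $k\ge12$, we have $K\ge2^k(1/2-e^{-k/8})\ge2^{k-2}$. Define
$$g_S(\mathbf x)=1-\frac1K\sum_{J\in\mathcal J(S)}\chi_J(\mathbf x),\qquad G_S=\prod_{i=1}^Mg_S(\mathbf x^{(i)}),$$
where $\mathbf x^{(i)}$ is the $i$th row. If a row vanishes on $S$, its factor is zero. Hence $G_S=0$ unless $S$ is a cover.

Orthonormality gives
$$E[g_S]=1,\qquad E[g_Sg_{S'}]=1+\frac{|\mathcal J(S)\cap\mathcal J(S')|}{K^2}.$$
Put $R=\exp(4M2^{-k})$. Since the rows are independent, $E[G_S]=1$ and $E[G_SG_{S'}]\le(1+1/K)^M\le R$. Moreover, $E[G_SG_{S'}]=1$ whenever $|S\cap S'|<k/4$.

Let $\bar G$ and $\overline{G^2}$ be the averages of $G_S$ and $G_S^2$ over all $k$-sets. For independent uniform $k$-sets $S,S'$,
$$\operatorname{Var}\bar G\le R\,P(|S\cap S'|\ge k/4)\le R\,2^k(k/w)^{k/4}\le R\,4^k\binom wk^{-1/4}.$$
The second step is a union bound over the subsets of $S$ of size $\lceil k/4\rceil$. The third uses $\binom wk\le(ew/k)^k$.

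By Cauchy–Schwarz, $\bar G^2\le F\cdot\overline{G^2}$. So $F<\varphi$ implies either $\bar G<1/2$ or $\overline{G^2}>1/(4\varphi)$. By the inequalities of Chebyshev and Markov, these events have probabilities at most $4\operatorname{Var}\bar G$ and $4\varphi R$, respectively. □

**Proof of Theorem 7.** Here $p=2^{-k}$. When the outputs are not constant, let $w=|\mathbf C|$, and let $F$ be the fraction of $k$-subsets of $\mathbf C$ that cover the positive rows. The true literals give
$$F\ge\binom wk^{-1}.\tag{1}$$
We show that, with probability at least $1-\delta$, the outputs are constant or $F\ge\Gamma^{-104}$. In the latter event, $B$ draws of size $k$ all fail with probability at most $\delta$, which proves the first statement.

If $k\le11$, inequality (1) suffices. If $Np\le\delta$, all outputs equal 1 with probability at least $1-\delta$. We may therefore assume $k\ge12$ and $2^k<N/\delta\le\Gamma$.

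*Case 1: $Np\ge4\ln(2n/\delta)$.* Apply Theorem 5 with $s=\lfloor k/2\rfloor$. With probability at least $1-\delta$, we have $w\le2k\cdot2^{k/s}\le16k$. Then (1) gives $F\ge(16e)^{-k}\ge\Gamma^{-6}$.

*Case 2: $Np<4\ln(2n/\delta)$.* Condition on a non-constant output vector and on the negative rows. This fixes $\mathbf C$ and the number $M\le N$ of positive rows. If $\binom wk\le\Gamma^{104}$, inequality (1) suffices, so assume the opposite.

The positive rows are independent, with law $D$ conditioned on $Y=1$. Their joint density with respect to $D^M$ is at most
$$(1-p)^{-N}\le e^{5Np/4}\le\Gamma^5.$$
Under $D$, the values of the candidates are $k$-wise uniform. Also, $\exp(4Mp)\le\Gamma^{16}$. Theorem 6 now gives
$$P(F<\Gamma^{-104})\le4\Gamma^{21}\left(\Gamma^{-104}+\Gamma^2\Gamma^{-26}\right)\le8\Gamma^{-3}\le\delta.$$

*The uniform distribution.* A literal on a non-parent survives with probability $(1-p/2)^N$. If this is at most $\delta/(2n)$, then with probability at least $1-\delta$ the outputs are constant or $F=1$.

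Otherwise, $1-p\ge(1-p/2)^3$ gives $(1-p)^{-N}\le(2n/\delta)^3$. Condition as in Case 2. The positive rows, restricted to $\mathbf C$, form a uniform matrix conditioned on the true literals being a cover.

By symmetry, the law of $F$ is unchanged if that cover is chosen uniformly among the $k$-subsets of $\mathbf C$. The resulting matrix has density $F(1-p)^{-M}$ with respect to a uniform matrix. Hence $P(F<\varphi)\le\varphi(2n/\delta)^3$. Taking $\varphi=\delta^4/(8n^3)$ completes the proof. □

**Proof of Theorem 8.** Define $D_0$ as follows.

1. Draw independent bits $Z_1,\dots,Z_r$ with $P(Z_j=0)=1/4$.
2. Draw $\mathbf W\in\{0,1\}^k$ uniformly among the vectors of even weight if all $Z_j$ are zero, and uniformly among those of odd weight otherwise.
3. Let the remaining variables be independent fair bits.

Put $Y=W_1\vee\dots\vee W_k$. Let $\Pi$ be the product distribution with the same marginals as $D_0$. Any $k-1$ coordinates of $\mathbf W$ are uniform given $\mathbf Z$, so $D_0$ and $\Pi$ agree on every set of variables that omits a parent. Thus $D=(1-\eta)D_0+\eta\Pi$ is $(k-1)$-wise independent, and it has full support for $0<\eta<1$.

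Under $D_0$, we have $p=4^{-r}2^{1-k}$, and $Y=0$ forces $\mathbf W=\mathbf 0$ and $\mathbf Z=\mathbf 0$. If a variable $V$ vanishes whenever $Y=0$ and has $P(V=0)=q>p$, then
$$H(Y\mid V)=q\,h(p/q).$$
The derivative in $q$ is $-\log(1-p/q)>0$. Hence $I(Z_j;Y)>I(W_i;Y)$ for all $i,j$. The remaining variables have zero MI.

By continuity, $Z_1,\dots,Z_r$ still have strictly larger MI than all other variables under $D$, once $\eta$ is small. For $r=1$, we have $p\ge2^{-k-1}$ under both $D_0$ and $\Pi$.

Almost surely, for large $N$, the estimates rank the $Z_j$ first and every state occurs in the table. The parent set is then the only consistent set of size at most $k$. DFL therefore exhausts the search below each $Z_j$. In doing so, it checks every $k$-set that contains some $Z_j$. □

**Proof of Theorem 9.** Fix a zero-sum $k$-set $S$ for the analysis. Choose $a\in\mathbb F_2^n$ uniformly. With probability $1/2$, we have $\sum_{j\in S}a_j=1$, and we condition on this event.

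Let $D_a$ be the law of $(\langle u,v_j\rangle+a_j)_{j\le n}$ for uniform $u\in\mathbb F_2^d$. It is uniform on every set of coordinates whose vectors are linearly independent. In particular, it is $(k-1)$-wise uniform.

Put $\eta=2^{k+1}/N\le1/2$. Let $D$ draw a uniform state with probability $\eta$, and a state from $D_a$ otherwise. Then $D$ is $(k-1)$-wise uniform and can be sampled without knowing $S$.

Consider $Y=\bigvee_{j\in S}X_j$. Every state from $D_a$ has odd parity on $S$ and is positive. Thus $p=\eta2^{-k}=2/N$. Draw $N$ states from $D$. We exclude three events.

1. There is no negative row. This has probability at most $e^{-2}<0.14$.
2. There are at least seven negative rows. This has probability at most $2^7/7!<0.03$.
3. Some linearly independent set of at most $k$ coordinates misses a pattern among the rows drawn from $D_a$. This has probability at most $(2n+1)^k\exp(-N2^{-k-1})\le e^{-3}<0.05$.

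Run the assumed algorithm for time $T$ on each of the at most $N^6$ output vectors with one to six zeros. Test whether each returned set is a zero-sum $k$-set.

With probability at least $1/2-0.22>1/4$, none of the three events occurs and the run on the true outputs returns a consistent set $\mathbf U$ with $|\mathbf U|\le k$. If the vectors of $\mathbf U$ were independent, a positive row would agree with a negative row on $\mathbf U$. So they are dependent. By the minimality of $k$, they form a zero-sum $k$-set.

The overall success probability is at least $1/8$, and the time is as stated. □

**Proof of Corollary 2.** (a) Given an Even Set instance, check for a zero vector. Then run the procedure of Theorem 9 a constant number of times for each $k=2,\dots,\kappa$. Accept only when a zero-sum set has been verified. Since $N=O(k2^k\log n)$, this is a randomized fixed-parameter algorithm, and Theorem 2 applies.

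(b) In a planted $k$-XOR instance, any $k-1$ vectors are independent and uniform. A zero-sum set of size less than $k$ thus exists with probability $O(n^{k-1}2^{-d})=O(1/n)$. Apply Theorem 9, in which $N$ and $d$ are now $O(\log n)$. □

**Proof of Theorem 10.** (a) Use Theorem 5 with $\delta=1/2$, and test all $k$-subsets of $\mathbf C$. Since $s\le k/2$ and $1/p\le N$, with probability at least $1/2$ their number is at most
$$(4es/k)^kp^{-k/s}\le(2e)^kN^{k/s}.$$
Each test takes $O(kN)$ time.

(b) Put $r=k-t-1\ge s+2$. Take an instance from Theorem 3 with rows $a_1,\dots,a_d\in\{0,1\}^m$. We may assume that all rows are nonzero, since otherwise there is no cover. Put $a_0=\mathbf 0$, and let $\mathcal C$ be the code of Theorem 1.

Generate a state $(\mathbf W,\mathbf Z)$ on $n=t+1+m$ variables as follows.

1. Independently choose a uniform $i\in\{0,\dots,d\}$, a uniform word $u\in\mathcal C$ and a fair coin.
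2. Put $\mathbf Z=a_i+u$ over $\mathbb F_2$.
3. If $u=\mathbf 0$ and the coin shows heads, draw $\mathbf W\in\{0,1\}^{t+1}$ uniformly among the vectors of even weight. Otherwise, draw it uniformly among those of odd weight.

The vector $\mathbf Z$ is $t$-wise uniform. Given $i$, $u$ and the coin, any $t$ coordinates of $\mathbf W$ are uniform. Hence the whole state is $t$-wise uniform.

Label the all-zero state 0 and every other state 1. Suppose that an $r$-set $S$ covers the instance. If $\mathbf W=\mathbf 0$, then $\mathbf Z=a_i$, which is nonzero on $S$ exactly when $i\ne0$. So, on every state that can be generated, the label equals
$$W_1\vee\dots\vee W_{t+1}\vee\bigvee_{j\in S}Z_j.$$
This is an OR rule of indegree $k$, and
$$p=\frac1{2^{t+1}(d+1)|\mathcal C|}.$$

Take $N=\lceil4\ln(4n)/p\rceil\le n^s(\log n)^{O(1)}$. Each state $(\mathbf 0,a_i)$ has probability $p$. Each state $(e_j,\mathbf 0)$, with $e_j$ a unit vector, has probability at least $p$. All these states appear in the table with probability $1-o(1)$.

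When they do, a consistent set must distinguish each nonzero one from the all-zero state. It must therefore contain all $t+1$ variables of $\mathbf W$ and a cover of $a_1,\dots,a_d$. If its size is at most $k$, that cover has size at most $r$.

Generating the table takes $m^{s+1+o(1)}\le m^{r-1+o(1)}$ time. Run the assumed algorithm for its time bound, and accept only if its output contains a verified cover of size at most $r$. A constant number of repetitions decides the instance in $O(m^{r-\min(\varepsilon,1/2)})$ time, contradicting Theorem 3. □
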